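\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MMin}{\textsf{MMin}}

\title{A Short Analysis of Subadditive Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature measures how far a set function is from being modular.
Nagano and Kishimoto used it to bound the approximation factor of their
modularization-minimization algorithm for nondecreasing subadditive load
balancing. We derive their bound, with the same constant and the same local
curvatures, by comparing one block of an optimal partition with its heaviest
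element. As in their proof, the bound is attained by the initial partition, and
hence by the best partition visited. We also show that it can fail for the last
partition visited.
\end{abstract}

\section{Introduction}

A set function can describe the cost of handling a group of tasks together.
In minimax load balancing, each of $m$ agents has such a function, and $n$ tasks
must be divided among the agents so that the largest cost is small.
For modular costs, Lenstra \textit{et al.}~\cite{LST90} gave a polynomial-time
2-approximation algorithm. For nondecreasing submodular costs, Svitkina and
Fleischer~\cite{SF11} ruled out a factor of $o(\sqrt{n/\ln n})$ with polynomially
many value queries. Wei \textit{et al.}~\cite{WIWBB15} obtained a factor that
depends on the curvatures of the submodular costs, and the main theorem of Nagano
and Kishimoto~\cite[Theorem~5]{NK19} extends that factor to nondecreasing
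subadditive costs.

The core of their proof compares the cost of a set $S$ with the sum of its
singleton costs. For every $i\in S$ they form a telescoping sum that starts at
$i$. They add the resulting $|S|$ inequalities by double counting
\cite[Lemma~7]{NK19}, and then combine the estimates for all $m$ optimal blocks
\cite[Lemma~8]{NK19}. The double counting goes back to the submodular case of
Iyer \textit{et al.}~\cite[Lemma~3.1]{IJB13}.

We first give a proof that uses one block and one element, and needs neither the
family of sums nor the double counting. We read the definition of curvature as
saying that a certain function is nondecreasing, and evaluate this function at two
sets. The function is not new: up to scaling, it is a local form of the
curve-normalized function of Iyer \textit{et al.}, who observed its monotonicity
for submodular costs and used it to sharpen other approximations
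\cite[Lemma~2.2 and Theorem~3.1]{IJB13}. Our point is that its monotonicity alone
gives the sharp estimate. The passage to a modular problem is the same as
in~\cite{WIWBB15,NK19}.

We then examine which partition the guarantee is about. The proof in~\cite{NK19}
bounds the initial partition, whereas the pseudocode there returns the last one.
We show that the last one can exceed the bound by an arbitrarily large factor.
The theorem therefore has to be read with an output that is no worse than the
initial partition, and we prove it in that form.

\section{Subadditive costs and load balancing}

We fix the notation for set functions, and then state the problem.

\subsection{Set functions and curvatures}

Let $V=\{1,\ldots,n\}$ with $n\ge1$. Throughout, a cost function
$g:2^V\to\mathbb{R}$ is \textit{normalized} ($g(\varnothing)=0$),
\textit{nondecreasing} ($g(S)\le g(T)$ for $S\subseteq T$), and
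\textit{subadditive} ($g(S\cup T)\le g(S)+g(T)$ for all $S,T$).
As in~\cite[\S3.2]{NK19}, we assume $g(\{i\})>0$ for all $i\in V$.
Write $g(i\,|\,A)=g(A\cup\{i\})-g(A)$. The \textit{curvature} of $g$ at a nonempty
set $S$ is
\begin{equation}\label{eq:curv}
\kappa_g(S)=1-\min_{A\subseteq S,\ i\in A}
\frac{g(i\,|\,A\setminus\{i\})}{g(\{i\})}.
\end{equation}
The ratios are nonnegative, and equal $1$ when $A=\{i\}$. Thus
$0\le\kappa_g(S)\le1$.

\subsection{The load balancing problem}

Let $g_1,\ldots,g_m$ be cost functions. A \textit{partition} is a tuple
$\cS=(S_1,\ldots,S_m)$ of disjoint, possibly empty, sets with union $V$.
The nondecreasing subadditive load balancing problem (SALB) is to minimize
$\cost(\cS)=\max_j g_j(S_j)$ over all partitions. We denote its optimal value by
$\OPT$. The singleton costs define a modular objective $W$ by
\[
w_j(S)=\sum_{i\in S}g_j(\{i\}),\qquad W(\cS)=\max_j w_j(S_j).
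\]
By subadditivity, $\cost(\cS)\le W(\cS)$ for every partition $\cS$.

\section{The algorithm and its approximation factor}

\subsection{The modularization-minimization algorithm}

\paragraph{Approximation functions.}
The algorithm \MMin{} of~\cite{NK19} replaces a cost function $g$, around a current
block $S'$, by the modular function
\begin{equation}\label{eq:M}
M(S)=g(S')+\sum_{i\in S\setminus S'}g(i\,|\,S')
-\sum_{i\in S'\setminus S}g(i\,|\,S'\setminus\{i\}).
\end{equation}

\paragraph{Algorithm description.}
The algorithm is given a $\rho$-approximation subroutine for minimizing $W$.

\medskip\noindent
\begin{tabularx}{\textwidth}{lX}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} $\MMin(g_1,\ldots,g_m)$}\\
\midrule
\textbf{0}: & Use the subroutine to obtain $\cS^{(0)}$ with
$W(\cS^{(0)})\le\rho\min_{\cS}W(\cS)$. Put $k:=1$.\\
\textbf{1}: & For each $j$, let $M_j$ be the function \eqref{eq:M} for $g_j$ around
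$S_j^{(k-1)}$.\\
\textbf{2}: & Choose a partition $\cS^{(k)}$ minimizing $\max_j M_j(S_j)$.\\
\textbf{3}: & If $\cS^{(k)}$ has occurred before, return a partition of least cost
among $\cS^{(0)},\ldots,\cS^{(k)}$. Otherwise increase $k$ by one and repeat from
Step 1.\\
\bottomrule
\end{tabularx}

\medskip\noindent
Step 3 of~\cite{NK19} instead returns $\cS^{(k)}$ once $\cS^{(k)}=\cS^{(k-1)}$;
Section~\ref{sec:last} shows why that rule needs correcting.
Nagano and Kishimoto take the subroutine from~\cite{LST90}, so that $\rho=2$.
The analysis does not depend on how the subroutine works. For completeness,
\S A.1 gives one with $\rho=2$, together with its proof.

\subsection{Analysis for nondecreasing SALB}

The case $\rho=2$ of the following statement is the guarantee
of~\cite[Theorem~5]{NK19}.

\begin{theorem}\label{th:main}
Let $\cS^*=(S_1^*,\ldots,S_m^*)$ be any optimal partition for nondecreasing SALB,
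and put
\[
\gamma=\max_{j:\,S_j^*\ne\varnothing}\
\frac{|S_j^*|}{1+(|S_j^*|-1)(1-\kappa_{g_j}(S_j^*))}.
\]
Then $\cS^{(0)}$, and hence the output of \MMin, has cost at most
$\rho\gamma\cdot\OPT$.
\end{theorem}

\begin{proof}
Choose $j$ with $w_j(S_j^*)=W(\cS^*)>0$, and abbreviate $S=S_j^*$, $g=g_j$,
$w=w_j$ and $\kappa=\kappa_g(S)$. Let $a\in S$ maximize $g(\{a\})$.

By \eqref{eq:curv}, adding an element $i$ within $S$ raises $g$ by at least
$(1-\kappa)g(\{i\})$. In other words, $g-(1-\kappa)w$ is nondecreasing on the
subsets of $S$. Comparing its values at $S$ and at $\{a\}$ gives
\begin{equation}\label{eq:key}
g(S)-(1-\kappa)w(S)\ \ge\ \kappa\,g(\{a\})\ \ge\ \kappa\,\frac{w(S)}{|S|}.
\end{equation}
By subadditivity, Step 0 and \eqref{eq:key},
\[
\cost(\cS^{(0)})\ \le\ W(\cS^{(0)})\ \le\ \rho\,w(S)
\ \le\ \rho\,\frac{|S|}{|S|(1-\kappa)+\kappa}\,g(S)\ \le\ \rho\gamma\cdot\OPT,
\]
since the denominator equals $1+(|S|-1)(1-\kappa)\ge1$ and $g(S)\le\OPT$.
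\end{proof}

The proof covers the endpoints $\kappa=0$ and $\kappa=1$ with no separate
argument. It also allows zero singleton costs: define $\kappa_g(S)$ as the least
$\kappa\in[0,1]$ for which $g-(1-\kappa)w$ is nondecreasing on the subsets of $S$,
and choose $j$ among the nonempty blocks.

\section{Failure of the bound for the last iterate}
\label{sec:last}

This section explains our Step 3, and is not used in the proof of
Theorem~\ref{th:main}. Nagano and Kishimoto note that their modular functions need
not majorize a subadditive cost. As a result, the iterations can lose the guarantee
with which they start.

\begin{prop}\label{prop:last}
For each integer $q\ge3$, there is an instance of nondecreasing SALB with $m=2$,
$n=2q$ and $\gamma=1$ on which exact minimization in Steps 0 and 2 necessarily
gives $\cS^{(2)}=\cS^{(1)}$ and $\cost(\cS^{(2)})>(q-1)\,\OPT$.
\end{prop}

\begin{proof}
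Split $V$ into sets $A$ and $B$ of size $q$. Put $t=q+\frac12$ and
\begin{gather*}
G(x,y)=\min\bigl\{\max\{x,ty\},\ x+t(q-1)\bigr\}\qquad(x,y\ge0),\\
g_1(S)=G(|S\cap A|,|S\cap B|),\qquad g_2(S)=G(|S\cap B|,|S\cap A|).
\end{gather*}
The function $G$ is nondecreasing, with $G(x,0)=x$ and $G(0,1)=t$.
We check that $G(x+x',y+y')\le G(x,y)+G(x',y')$. If both minima on the right are
attained by their first terms, this follows from the subadditivity of
$\max\{x,ty\}$. Otherwise we may assume $G(x,y)=x+t(q-1)$, and it follows from
$G(x',y')\ge x'$. Hence $g_1$ and $g_2$ are cost functions.

\textbf{Initial partition.}
Both $\cost$ and $W$ equal $q$ at $(A,B)$. Any other partition has an element of
$B$ in its first block or an element of $A$ in its second, so both objectives are
at least $t>q$. Thus $\cS^*=\cS^{(0)}=(A,B)$ and $\OPT=q$. Since $G(x,0)=x$, we
have $\kappa_{g_1}(A)=\kappa_{g_2}(B)=0$, and so $\gamma=1$.

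\textbf{First iteration.}
From $G(q-1,0)=q-1$, $G(q,0)=q$ and $G(q,1)=q+\frac12$, we obtain
\[
M_1(S)=|S\cap A|+\tfrac12|S\cap B|,\qquad M_2(S)=|S\cap B|+\tfrac12|S\cap A|.
\]
At $(B,A)$ both loads equal $q/2$. At any other partition their sum exceeds $q$.
Hence $\cS^{(1)}=(B,A)$.

\textbf{Second iteration.}
From $G(0,q-1)=G(0,q)=t(q-1)$ and $G(1,q)=t(q-1)+1$, we obtain
\[
M_1(S)=t(q-1)+|S\cap A|,\qquad M_2(S)=t(q-1)+|S\cap B|.
\]
The unique minimizer is again $(B,A)$, whose cost is $t(q-1)>(q-1)\,\OPT$.
\end{proof}

\section{Concluding remarks}

We derived the curvature bound for subadditive load balancing from the single
comparison \eqref{eq:key}. The proof shows that only one curvature matters, namely
that of an optimal block with the largest sum of singleton costs. We also showed
that the bound does not pass to the last iterate, so an implementation should keep
the best partition it has seen.

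{\small
\begin{thebibliography}{9}

\bibitem{IJB13}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
Curvature and optimal algorithms for learning and minimizing submodular functions.
In \textit{NIPS}, pages 2742--2750, 2013. Numbering follows arXiv:1311.2110.

\bibitem{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\textit{Mathematical Programming}, 46:259--271, 1990.

\bibitem{NK19}
K.~Nagano and A.~Kishimoto.
Subadditive load balancing. arXiv:1908.09135, 2019.

\bibitem{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\textit{Mathematical Programming}, 62:461--474, 1993.

\bibitem{SF11}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\textit{SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\bibitem{WIWBB15}
K.~Wei, R.~Iyer, S.~Wang, W.~Bai, and J.~Bilmes.
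Mixed robust/average submodular partitioning: fast algorithms, guarantees, and
applications. In \textit{NIPS}, pages 2233--2241, 2015.

\end{thebibliography}
}

\section*{Supplementary Material}

\section*{A.1 \ A Subroutine for Step 0}

The modular 2-approximation is cited without proof in~\cite{NK19}. We include the
classical argument so that a reader can also check this part of the algorithm.
The linear program is that of Lenstra \textit{et al.}~\cite{LST90}, and the rounding
is due to Shmoys and Tardos~\cite{ST93}.
Put $p_{ij}=g_j(\{i\})$. For a partition $\cT=(T_1,\ldots,T_m)$, let $p(\cT)$ be
the largest $p_{ij}$ with $i\in T_j$.

\begin{lemma}\label{lem:round}
Given rational values $p_{ij}\ge0$, one can find in polynomial time a partition
$\cS^{(0)}$ such that $W(\cS^{(0)})\le W(\cT)+p(\cT)\le2W(\cT)$ for every
partition $\cT$.
\end{lemma}

\begin{proof}
For each of the at most $mn$ values $\tau$ among the $p_{ij}$, minimize $y$
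subject to
\[
\sum_j x_{ij}=1\ \ (\forall i),\qquad
\sum_i p_{ij}x_{ij}\le y\ \ (\forall j),\qquad
x\ge0,\qquad x_{ij}=0\ \text{ if }p_{ij}>\tau.
\]
Whenever this program is feasible, we round an optimal solution to a partition with
$W\le y+\tau$. We return the rounded partition with the least $W$. This suffices,
because for $\tau=p(\cT)$ the partition $\cT$ gives a feasible solution with
$y=W(\cT)$.

To round, give each agent $j$ a half-line. Starting from $0$, place consecutive
intervals of lengths $x_{ij}$ on it, in nonincreasing order of $p_{ij}$. Cut the
half-line at the integers into \textit{slots}, and join $i$ to each slot that its
interval overlaps in positive length. Every element has total length $1$ and every
slot holds length at most $1$, so any $r$ elements are joined to at least $r$ slots.
By Hall's theorem the elements can be matched to distinct slots. Compute such a
matching, and assign each element to the owner of its slot.

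An element matched to the first slot of $j$ has weight $p_{ij}\le\tau$. If an
element is matched to a later slot, then the preceding slot is full, and by the
ordering the element weighs at most the length-weighted average of the weights in
that preceding slot. The averages of the full slots of $j$ sum to at most
$\sum_i p_{ij}x_{ij}\le y$. Hence $j$ receives total weight at most $y+\tau$.
\end{proof}

This subroutine gives slightly more than Theorem~\ref{th:main} states.
Inequality \eqref{eq:key} yields $W(\cS^*)\le\gamma\cdot\OPT$, and monotonicity
yields $p(\cS^*)\le\OPT$. Taking $\cT=\cS^*$ in Lemma~\ref{lem:round}, we obtain
the factor $\gamma+1$, which is at most $2\gamma$ because $\gamma\ge1$.

\end{document}
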